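# A Closed-Form Proof of Identifiability for Latent Linear DAGs from Interventional Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene perturbation screens record noisy counts under many single-gene interventions. Zhang and Li (2026) modeled such data by a latent linear Gaussian directed acyclic graph (DAG) with a Poisson measurement layer. Their main theorem states that the DAG is identifiable, despite latent confounding, once every node receives a non-vanishing intervention. We give a simpler proof by writing the coefficient matrix as an explicit rational function of the latent mean contrasts. This function is unchanged when the contrasts are reordered or rescaled, so one triangular computation covers known and unknown targets, with no normalization or matching step. We also give short, self-contained proofs of their estimation and graph recovery theorems, which show that their noise nondegeneracy assumption can be dropped.

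## 1 Introduction

Interventions can reveal causal directions that observational data leave undetermined. In single-cell perturbation experiments, however, expression is seen only through sequencing counts, and unobserved cell states may affect many genes at once. Zhang and Li (2026) accommodate both features by placing a linear structural model with correlated errors beneath a Poisson measurement layer.

In their model, each intervention moves the latent mean along one column of the total effect matrix $(I-A)^{-1}$. The length of the move is unknown, and the index of the column may be unknown too. The usual way to recover $A$ from such information is to match the directions to nodes, prove that the matching is unique, normalize the directions, and invert. We show that the first three steps are unnecessary.

**Our contribution.** For identification, let the columns of $D$ be any $p$ linearly independent latent mean contrasts, in any order. We prove that
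$$
I-A=(D\circ D\circ D^{-\top})\,D^{-1},
$$
where $\circ$ is the entrywise product. The right side does not depend on the order or scale of the columns, so it suffices to evaluate it at $(I-A)^{-1}$. There each entry reduces to a single term. This proves the main theorem of Zhang and Li (2026, Theorem 3.1), including its extension to unknown targets.

For finite samples, we derive their Theorems 5.2 and 5.3 from one exact identity for the residual of the estimator and one exponential Markov bound. We never estimate the error in the total effect matrix, and we need no lower bound on the noise covariance. None of our proofs invokes a result of their paper.

**Related Work.** Recovering direct effects from experimental total effects under confounding goes back at least to Hyttinen et al. (2012). Rothenhäusler et al. (2015) treat shift interventions with unknown targets, and Brown et al. (2025) apply sparse inversion to Perturb-seq data. The standard tool for unknown order and scale is the permutation lemma of Shimizu et al. (2006). Ni (2026) uses the same matching argument for instruments with unknown targets.

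The matrix $D\circ D^{-\top}$ is the relative gain array of Bristol (1966). Its invariance under rescaling and its value at triangular matrices are classical (Grosdidier et al., 1985; Johnson and Shapiro, 1986). Our formula builds on these two facts, and we have not seen it used for causal identification. The reduction to latent mean contrasts is due to Zhang and Li (2026) and rests on standard Poisson–lognormal moments (Aitchison and Ho, 1989). The finite-sample proofs adapt the $\ell_1$ comparison of Cai et al. (2011) and the truncation method of Fuk and Nagaev (1971). The supplement of Zhang and Li (2026) was not available to us, so comparisons with their arguments refer to their main text.

**Organization.** Section 2 gives the model and Section 3 the identification theorem. Section 4 recalls the estimator, Section 5 states its guarantees, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

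## 2 Statistical Model for Interventional Count Data

Write $[p]=\{1,\dots,p\}$, and let $e_j$ be the $j$th coordinate vector. For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_1$ is the sum of absolute entries, and $\|\cdot\|_F$ is the Frobenius norm. The largest absolute column and row sums are $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_\infty}$. The graph $\mathcal G(A)$ has an edge $k\to j$ when $A_{jk}\ne0$, and we call $A$ acyclic when this graph is.

We use the model of Zhang and Li (2026). In environment $m\in\{0,\dots,M\}$ one observes counts $X^{(m)}$, a library size $L^{(m)}>0$ and covariates $C^{(m)}$. The latent vector $Z^{(m)}$ is independent of $(C^{(m)},L^{(m)})$, and
$$
X_j^{(m)}\mid L^{(m)},C^{(m)},Z_j^{(m)}\sim\operatorname{Poisson}\big(S_j^{(m)}e^{Z_j^{(m)}}\big),\qquad S_j^{(m)}=L^{(m)}e^{s_j(C^{(m)})},\tag{1}
$$
$$
Z^{(m)}=A^{(m)}Z^{(m)}+\eta^{(m)}+\varepsilon^{(m)},\qquad \varepsilon^{(m)}\sim\mathcal N(0,\Sigma_e^{(m)}).\tag{2}
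$$
The covariances $\Sigma_e^{(m)}$ are unrestricted. The control matrix $A=A^{(0)}$ is acyclic. Environment $m\ge1$ alters the equation of a single target $\ell_m$:
$$
A^{(m)}=A+e_{\ell_m}\{\delta^{(m)}\}^\top,\qquad \eta^{(m)}=\eta^{(0)}+\alpha_me_{\ell_m},\tag{3}
$$
where $\delta^{(m)}$ is supported on the parents of $\ell_m$. Mean shifts, coefficient shifts and hard interventions are special cases.

Put
$$
B=(I-A)^{-1},\quad \mu^{(m)}=\mathbb E Z^{(m)},\quad \Delta\mu^{(m)}=\mu^{(m)}-\mu^{(0)},\quad \gamma_m=\alpha_m+\{\delta^{(m)}\}^\top\mu^{(m)}.
$$
Intervention $m$ is *non-vanishing* if $\gamma_m\ne0$.

## 3 Identification of the DAG Under Unmeasured Confounders

Define the scaled factorial counts
$$
Y_j^{(m)}=X_j^{(m)}/S_j^{(m)},\qquad W_j^{(m)}=X_j^{(m)}(X_j^{(m)}-1)/(S_j^{(m)})^2 .
$$
The data are linked to $B$ by two relations, both verified in Supplementary Section A:
$$
\mu_j^{(m)}=2\log\mathbb E Y_j^{(m)}-\tfrac12\log\mathbb E W_j^{(m)},\tag{4}
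$$
$$
\Delta\mu^{(m)}=\gamma_mBe_{\ell_m}.\tag{5}
$$
The data therefore supply the columns of $B$ up to order and scale. We look for an expression for $I-A$ that is insensitive to both.

**Assumption 3.1.** The observed distributions determine each function $s_j$ up to an additive constant.

**Theorem 3.1.** *Suppose that (1)–(3) and Assumption 3.1 hold, and that every node is the target of at least one non-vanishing intervention. Then $A$ is identifiable, whether or not the targets are known.*

*Explicitly, the contrasts $\Delta\mu^{(m)}$ are identifiable and span $\mathbb R^p$. If $D$ has any $p$ linearly independent contrasts as its columns, then*
$$
(I-A)_{jk}=\sum_{i=1}^p D_{ji}^2\,(D^{-1})_{ij}\,(D^{-1})_{ik},\qquad j,k\in[p].\tag{6}
$$

Theorem 3.1 requires no faithfulness or genericity condition. Repeated and vanishing interventions need no separate treatment, because any basis of contrasts will do. By (5), the coverage hypothesis is equivalent to the observable condition that the contrasts span $\mathbb R^p$.

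The known-target argument of Zhang and Li (2026) is already brief, but it uses the target labels to normalize the contrasts. The gain from (6) is that one equally brief computation proves the unknown-target statement as well. Table 1 compares the two routes.

**Table 1.** Steps from the contrasts to $A$.

| Obstacle | Matching and normalization | Formula (6) |
|---|---|---|
| Repeated interventions | Keep one contrast per target or per line | Take any basis |
| Unknown targets | Prove that only one permutation gives a nonzero diagonal | The sum ignores order |
| Unknown strengths | Divide by the matched diagonal entries | The strengths cancel |

## 4 Estimation of the Coefficient Matrix and DAG Recovery

We now recall the estimator of Zhang and Li (2026). As in their finite-sample theory, there is one intervention per node and the targets are known, so we label the environments with $\ell_m=m$. Environment $m$ contributes $n_m$ independent and identically distributed cells.

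Given estimates $\widehat s_j$, compute $\widehat\mu^{(m)}$ from (4) by using sample means and replacing $s_j$ with $\widehat s_j$. Let $\widehat B$ have columns
$$
\widehat b_\ell=\Delta\widehat\mu^{(\ell)}/\Delta\widehat\mu^{(\ell)}_\ell,\qquad \Delta\widehat\mu^{(\ell)}=\widehat\mu^{(\ell)}-\widehat\mu^{(0)} .
$$
The estimator is any solution
$$
\widehat A\in\arg\min\big\{\|A\|_1:\ A\text{ acyclic},\ \|(I-A)\widehat B-I\|_{\max}\le\lambda_s\big\}.\tag{7}
$$
For $\tau>0$, let $A_\tau$ be $A$ with all entries of magnitude below $\tau$ set to zero. The estimated graph is $\widehat{\mathcal G}=\mathcal G(\widehat A_\tau)$.

## 5 Theoretical Properties

From here on, true values carry a star and $A$ denotes a generic matrix. Let $p\ge2$, $n=\min_m n_m$ and $\rho=\sqrt{\log p/n}$.

**Assumption 5.1 (Moments).** There are constants $r,c,\delta,c_{\min}>0$ and $K\ge1$ such that $p\le cn^r$ and, for all $j$ and $m$,
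$$
\mathbb E (Y_j^{(m)})^{4+8r+\delta}\le K,\qquad \mathbb EY_j^{(m)}\ge c_{\min}.
$$

**Assumption 5.2 (Nuisance Estimation).** There are a constant $c_s>0$ and a sequence $\pi_{s,n}\to0$ such that, with probability at least $1-\pi_{s,n}$, we have $|\widehat s_j-s_j|\le c_s\rho$ for every $j$ at every sampled covariate value.

Fix $t>0$ and any constant $c_1\ge8\sqrt{K(t+2)}$, and set
$$
c_2=\tfrac34\{c_{\min}^{-1}+(4c_{\min}^2)^{-1}\},\qquad c_\mu=c_1c_2+3c_s .
$$
The main text of Zhang and Li (2026) leaves $t$ and $c_1$ unspecified. We have also made explicit the convention $K\ge1$; a smaller moment bound is to be replaced by $1$. Below, $C_0$ depends only on the constants introduced so far.

Let $\mathcal E=\max_{m,j}|\widehat\mu_j^{(m)}-\mu_j^{(m)*}|$, with $\mathcal E=\infty$ if some estimate is undefined.

**Lemma 5.1.** *Under Assumptions 5.1 and 5.2, for $0<x\le c_1\rho/4$,*
$$
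P(\mathcal E>4c_2x+3c_s\rho)\le8p^2e^{-nx^2/(4K)}+C_0n^{-\delta/8}+\pi_{s,n}.
$$
*At $x=c_1\rho/4$, the threshold equals $c_\mu\rho$ and the first term is at most $8p^{-t}$.*

**Assumption 5.3 (Intervention Strength).** The quantity $\Delta_{\min}=\min_\ell|\Delta\mu_\ell^{(\ell)*}|$ is at least $4c_\mu\rho$.

Let $R\ge\max\{\|I-A^*\|_{L_1},\|I-A^*\|_{L_\infty}\}$. Let $J_j$ consist of $j$ and its ancestors in $\mathcal G^*=\mathcal G(A^*)$. Writing $a_k^*$ for row $k$ of $A^*$, define
$$
R_{\rm anc}=\max_j\sum_{k\in J_j}\|a_k^*\|_1,\qquad Q=1+R_{\rm anc}.
$$

**Theorem 5.2 (Estimation).** *Under Assumptions 5.1–5.3, take $\lambda_s=c_BR\rho/\Delta_{\min}$ for any $c_B\ge4c_\mu$. With probability at least $1-C_0(n^{-\delta/8}+p^{-t}+\pi_{s,n})$,*
$$
\|\widehat A-A^*\|_{\max}\le U:=\frac{c_BR(R+1+R_{\rm anc})}{\Delta_{\min}}\,\rho .
$$
*If also $\max_j\sum_k|A_{jk}^*|^q\le s_{\rm in}(p)$ for some $0\le q<1$, where $0^0=0$, then on the same event*
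$$
\|\widehat A-A^*\|_F^2/p\le2s_{\rm in}(p)\,U^{2-q}.
$$

Zhang and Li (2026) assume in addition that $\lambda_{\min}(\Sigma_e^{(0)})\ge c_e>0$, and they take
$$
c_B=4c_\mu\big\{1+[\log(K^{2/(4+8r+\delta)}/c_{\min}^2)/c_e]^{1/2}\big\}.
$$
This value is at least $4c_\mu$, so Theorem 5.2 contains their result. It also improves their Frobenius constant from $4$ to $2$.

For graph recovery, put $F(A)=\|(I-A)B^*-I\|_{\max}$ and
$$
\zeta=\inf\{F(A):\ A\text{ acyclic},\ \|A\|_1\le\|A^*\|_1,\ \mathcal G(A_\tau)\ne\mathcal G^*\}.
$$

**Assumption 5.4 (DAG Reconstructability).** For some $c_3\ge2c_\mu$,
$$
\zeta\ge c_B\Delta_{\min}^{-1}(R+c_3Q/c_\mu)\,\rho .
$$

**Theorem 5.3 (Graph Recovery).** *Under Assumptions 5.1–5.3, with $\lambda_s$ as in Theorem 5.2, suppose that*
$$
\kappa:=\frac1{8c_2}\left\{\frac{c_\mu(\zeta-\lambda_s)\Delta_{\min}}{c_BQ}-3c_s\rho\right\}>0 .
$$
*Then*
$$
P(\widehat{\mathcal G}=\mathcal G^*)\ge1-8\exp\Big(-\frac{n\kappa^2}{4K}+2\log p\Big)-C_0(n^{-\delta/8}+p^{-t}+\pi_{s,n}).
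$$
*Under Assumption 5.4, $\kappa$ is positive and the exponential term may be omitted. In that case the probability tends to one as $n,p\to\infty$.*

The bound of Zhang and Li (2026) has $\min\{\kappa^2/K,\ 3\kappa\sqrt{(\log p)^3/n}\}$ in place of $\kappa^2/K$. It therefore follows from Theorem 5.3.

## 6 Discussion

Identification in this model comes down to evaluating one invariant expression at a triangular matrix. The Poisson and Gaussian assumptions enter that argument only through (4). Hence (6) applies to any measurement model that determines the latent mean contrasts.

Formula (6) is smooth on invertible matrices. For fixed $p$ with one non-vanishing intervention per node, it thus turns consistent estimates of the contrasts into a consistent estimate of $A$ without target labels. We have not studied this plug-in estimator in high dimensions. Like the theorems they reprove, our finite-sample results concern exact solutions of (7), not the output of a numerical solver.

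## Supplementary Materials

### A Proof of Theorem 3.1

*The contrasts are identifiable.* The first two factorial moments of a Poisson variable with mean $\theta$ are $\theta$ and $\theta^2$. Suppressing indices, with $Z\sim\mathcal N(\mu,\sigma^2)$, we get
$$
\mathbb EY=\mathbb Ee^{Z}=e^{\mu+\sigma^2/2},\qquad \mathbb EW=\mathbb Ee^{2Z}=e^{2\mu+2\sigma^2},
$$
which gives (4). Adding a constant to $s_j$ subtracts that constant from the right side of (4) in every environment. By Assumption 3.1, the observed distributions therefore determine every $\Delta\mu^{(m)}$.

*The contrasts are multiples of the columns of $B$.* Take expectations in (2), use (3), and subtract the control equation. The result is $(I-A)\Delta\mu^{(m)}=\gamma_me_{\ell_m}$, which is (5). By coverage, the contrasts span $\mathbb R^p$. Any $p$ independent contrasts have nonzero $\gamma_m$ and distinct targets, so $D$ is $B$ with its columns reordered and rescaled.

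*The formula holds.* Reordering the columns of $D$ reorders the terms of the sum in (6). Multiplying column $i$ by $v\ne0$ divides row $i$ of $D^{-1}$ by $v$, which changes no term. We may therefore evaluate the sum at $D=B$, where it is
$$
\sum_iB_{ji}^2\,(I-A)_{ij}\,(I-A)_{ik}.
$$
In a topological order, $I-A$ and its inverse $B$ are both unit lower triangular. So $B_{ji}(I-A)_{ij}=0$ unless $i=j$, and the sum equals $(I-A)_{jk}$.

Any other parameter value with the same observed distributions has the same invertible matrix $D$ of contrasts. The same computation applies to it and gives the same $A$. ∎

### B Proof of Lemma 5.1

Let $a=2+4r+\delta/2$, and let $T$ be one of the at most $4p^2$ variables $Y_j^{(m)}$, $W_j^{(m)}$. Since $0\le W\le Y^2$ and $K\ge1$, Lyapunov's inequality gives $\mathbb ET^2\le K$ and $\mathbb ET^a\le K$. Let $\bar T$ be the mean of its $N=n_m$ sampled copies, and put $u=x\sqrt{n/N}/(2K)$. Then $2Ku\le x$.

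The inequality $e^{\min(y,1)}\le1+y+y^2$ holds for all real $y$. For either sign it gives
$$
\mathbb Ee^{\min(\pm uT,1)}\le e^{\pm u\mathbb ET+Ku^2}.
$$
The cap at $1$ is inactive unless some copy exceeds $1/u$, an event of probability at most $NKu^a$. Applying Markov's inequality to the product of the $N$ capped exponentials, we obtain
$$
P(|\bar T-\mathbb ET|>x)\le P(|\bar T-\mathbb ET|>2Ku)\le2e^{-NKu^2}+NKu^a .
$$
Here $NKu^2=nx^2/(4K)$. Also $u\le c_1\sqrt{\log p/N}/(8K)$, so $NKu^a$ is at most a constant times $(\log p)^{a/2}n^{-2r-\delta/4}$. Since $p\le cn^r$, a union bound shows that all the sample means are within $x$ of their expectations, except with probability at most $8p^2e^{-nx^2/(4K)}+C_0n^{-\delta/8}$.

As $\rho\to0$ with $n$, enlarging $C_0$ lets us assume $x\le\frac12\min(c_{\min},c_{\min}^2)$. We have $\mathbb EY\ge c_{\min}$ and $\mathbb EW=\mathbb Ee^{2Z}\ge(\mathbb Ee^Z)^2\ge c_{\min}^2$. Because $|\log(1+y)|\le\frac32|y|$ for $|y|\le\frac12$, using sample means in (4) causes an error of at most
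$$
\frac{3x}{c_{\min}}+\frac{3x}{4c_{\min}^2}=4c_2x .
$$
On the event of Assumption 5.2, replacing $s_j$ by $\widehat s_j$ changes $\log\bar Y$ by at most $c_s\rho$ and $\log\bar W$ by at most $2c_s\rho$, since all summands are nonnegative. This adds at most $3c_s\rho$ to the error. The last assertion of the lemma follows from $c_1^2\ge64K(t+2)$. ∎

### C Proofs of Theorems 5.2 and 5.3

Both theorems follow from a deterministic statement.

**Lemma C.1.** *Let $\vartheta=2\mathcal E/\Delta_{\min}$, and suppose that $\vartheta\le\frac12$ and $2R\vartheta\le\lambda_s$. Then (7) has a solution, and every solution satisfies:*

1. $\|\widehat A-A^*\|_{\max}\le U:=\lambda_s(R+Q)$;
2. $\|\widehat A-A^*\|_F^2\le2U^{2-q}\sum_{j,k}|A^*_{jk}|^q$ *for* $0\le q<1$;
3. $\widehat{\mathcal G}=\mathcal G^*$ *if* $\lambda_s+2Q\vartheta<\zeta$.

*Proof.* *The residual identity.* Fix $\ell$, and write $\gamma=\gamma_\ell^*$, $b_\ell^*=B^*e_\ell$ and $\xi=\Delta\widehat\mu^{(\ell)}-\Delta\mu^{(\ell)*}$. By (5) and $B^*_{\ell\ell}=1$, we have $\|\xi\|_\infty\le\vartheta|\gamma|$ and $(\gamma+\xi_\ell)\widehat b_\ell=\gamma b_\ell^*+\xi$. Hence, for every $A$,
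$$
(\gamma+\xi_\ell)\{(I-A)\widehat b_\ell-e_\ell\}=\gamma\{(I-A)b_\ell^*-e_\ell\}+(I-A-e_\ell e_\ell^\top)\xi .\tag{8}
$$
If $A$ is acyclic, the last matrix is $I-A$ with one entry set to zero. The last term is then at most $\vartheta|\gamma|\,\|I-A\|_{L_\infty}$ in every coordinate.

At $A=A^*$, the first term on the right of (8) vanishes, so
$$
\|(I-A^*)\widehat B-I\|_{\max}\le R\vartheta/(1-\vartheta)\le\lambda_s .
$$
Thus $A^*$ is feasible. The feasible set is closed, so a minimizer exists, and $\|\widehat A\|_1\le\|A^*\|_1$.

*The rows of $\widehat A$.* We use the ancestral sets through which Zhang and Li (2026) define $R_{\rm anc}$. Replace the rows of $\widehat A$ indexed by $J_j$ with those of $A^*$. No edge of the new graph enters $J_j$ from outside, so any cycle would be a cycle of $\mathcal G^*$ or of $\mathcal G(\widehat A)$. The new matrix is therefore acyclic. It is also feasible, because the residual constraint acts row by row. Minimality gives
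$$
\sum_{k\in J_j}\|\widehat a_k\|_1\le\sum_{k\in J_j}\|a_k^*\|_1\le R_{\rm anc},
$$
where $\widehat a_k$ is row $k$ of $\widehat A$. Hence $\|I-\widehat A\|_{L_\infty}\le Q$. Now (8) at $A=\widehat A$ yields $F(\widehat A)\le(1+\vartheta)\lambda_s+Q\vartheta$, and so
$$
F(\widehat A)\le\lambda_s+2Q\vartheta\qquad\text{if }\lambda_s\le Q .\tag{9}
$$

*Part 1.* We have $A^*-\widehat A=\{(I-\widehat A)B^*-I\}(I-A^*)$. If $\lambda_s\le Q$, then (9) gives
$$
\|\widehat A-A^*\|_{\max}\le R(\lambda_s+2Q\vartheta)\le U .
$$
If $\lambda_s>Q$, the error is at most $2R_{\rm anc}<2\lambda_s\le U$, since $R,Q\ge1$.

*Part 2.* Put $H=\widehat A-A^*$. For real $v$ and $h$, we have $|h|\le|v+h|-|v|+2\min(|v|,|h|)$. Sum this over the entries with $v=A^*_{jk}$ and $h=H_{jk}$. Using $\|\widehat A\|_1\le\|A^*\|_1$ and Part 1,
$$
\|H\|_1\le2\sum_{j,k}\min(|A^*_{jk}|,U)\le2U^{1-q}\sum_{j,k}|A^*_{jk}|^q .
$$
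The claim follows from $\|H\|_F^2\le U\|H\|_1$.

*Part 3.* If $A^*=0$, then $\widehat A=0$ and we are done. Otherwise, choose an edge $k\to j$ such that $k$ has no parents. Row $k$ of $B^*$ is then $e_k^\top$. Deleting this edge from $A^*$ gives a competitor in the definition of $\zeta$ with $F=|A^*_{jk}|$. Hence $\lambda_s<\zeta\le|A^*_{jk}|\le Q$, and (9) gives $F(\widehat A)<\zeta$. Since $\widehat A$ is acyclic and $\|\widehat A\|_1\le\|A^*\|_1$, the definition of $\zeta$ forces $\widehat{\mathcal G}=\mathcal G^*$. ∎

**Proof of Theorem 5.2.** By Lemma 5.1, $\mathcal E\le c_\mu\rho$ with the stated probability. On this event, Assumption 5.3 gives $\vartheta\le\frac12$, and $c_B\ge4c_\mu$ gives $2R\vartheta\le\lambda_s$. Parts 1 and 2 of Lemma C.1 are the two claimed bounds. ∎

**Proof of Theorem 5.3.** Apply Lemma 5.1 with $x=\min(\kappa,c_1\rho/4)$. Its first term is at most $8p^2e^{-n\kappa^2/(4K)}+8p^{-t}$. Outside the exceptional event we have $\mathcal E\le c_\mu\rho$, so Lemma C.1 applies. We also have
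$$
\mathcal E<8c_2\kappa+3c_s\rho=\frac{c_\mu(\zeta-\lambda_s)\Delta_{\min}}{c_BQ}\le\frac{(\zeta-\lambda_s)\Delta_{\min}}{4Q}.
$$
This says that $\lambda_s+2Q\vartheta<\zeta$, and Part 3 gives $\widehat{\mathcal G}=\mathcal G^*$.

Under Assumption 5.4, $\kappa\ge(c_3-3c_s)\rho/(8c_2)\ge c_1\rho/4$. The exponential term is then at most $8p^{-t}$ and can be absorbed into $C_0p^{-t}$. ∎
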